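\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The Structure of Explicitly Solvable\\ Control Problems with Default}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

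\begin{abstract}
We determine the form of the finite-dimensional families of rewards which reduce a stochastic control problem with default to a finite-dimensional backward equation. The state has any dimension and is driven by one Brownian motion and the default martingale. The control may enter all the coefficients. We assume that the maximised Hamiltonian is smooth along the family, that the closed-loop coefficients have smooth complete flows, and that the default jump is non-degenerate. The family is then flat, and the backward equation splits locally into a linear block, scalar blocks, and a block governed by a Euclidean Jordan algebra. These correspond to logarithmic, power and quadratic rewards. If the diffusion is not controlled, the last block is a Riccati equation. In general it is quadratic in the Brownian integrand and is determined by its second order expansion at one point. Every Euclidean Jordan algebra occurs. As an application, we solve a problem over the octonions whose Riccati term has no matrix representation.
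\end{abstract}

\paragraph{Keywords:} Stochastic control with default, explicit solutions, stochastic Riccati equation, Euclidean Jordan algebra.

\section{Introduction}

In this paper we ask which stochastic control problems with default can be solved explicitly. A maximum principle replaces a control problem by a coupled forward-backward system. In applications this system is solved by an ansatz. One writes the adjoint process as $p_t=\nabla_xv(X_t,\theta_t)$, where $v(\cdot,\theta)$ is a finite-dimensional family of rewards, and derives a backward stochastic differential equation (BSDE) for $\theta$ which does not involve the state.

Our starting point is the work of Bachir Cherif, Agram and Dahl \cite{BAD}. They prove maximum principles for general controlled systems with default, and turn to logarithmic utility in order to obtain a formula. Their formula holds for an arbitrary random weight on the terminal reward and for every default intensity. We take these two properties as the meaning of explicit solvability (Definition \ref{def}), and ask what else has them.

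Our assumptions are that the maximised Hamiltonian is smooth along the family, that the closed-loop coefficients have smooth complete flows, and that one optimal default jump is uniquely determined and has dense range (Assumption \ref{ass}). We prove that there are then only three building blocks:
\begin{itemize}
\item logarithmic rewards, whose coefficients solve a linear BSDE;
\item power rewards, whose coefficients solve scalar BSDEs;
\item quadratic rewards over a Euclidean Jordan algebra, together with functions on which the control has no effect.
\end{itemize}
No linearity, symmetry or concavity of the data is assumed. We give the generator of the third block in closed form when the diffusion is not controlled, and also for a scalar state without rest points. In the remaining cases we compute its quadratic term and prove that a second order expansion at one point determines the rest.

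Several other papers have studied explicit solutions:\\
Bismut \cite{Bismut} and Tang \cite{Tang} reduce linear-quadratic problems with random coefficients to a stochastic Riccati equation; see Zhang et al.\ \cite{ZYM} for the degenerate case. Hu et al.\ \cite{HIM} reduce logarithmic, power and exponential utility maximisation to scalar BSDEs, and Lim and Quenez \cite{LQ} treat markets with default. Pates and Rantzer \cite{PR} give conditions under which a Bellman equation on a cone has a linear solution. These papers show that a given ansatz works. In contrast, we find the form which an ansatz must have. We know of no earlier result of this kind for control problems in arbitrary dimension.\\
Galaktionov and Svirshchevskii \cite{GS} show that a linear space preserved by a nonlinear ordinary differential operator of order $r$ has dimension at most $2r+1$. Our scalar corollary is close to their theory, but our main theorem concerns nonlinear families in several variables.\\
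Filipovi\'c and Teichmann \cite{FT} characterise the finite-dimensional realisations of term structure equations, and Tappe \cite{Tappe} shows that jumps force flatness of invariant manifolds. Our first step is in the same spirit.\\
Cuchiero et al.\ \cite{CKMT} study Riccati equations on Euclidean Jordan algebras in connection with affine processes. There the algebra is given, while here it is a conclusion.

The geometric tool is the algebra which Koecher and Vinberg attach to a convex cone. Lemma \ref{cone} is in substance known from the theory of cones and tube domains, see Kaup et al.\ \cite{KMO} and Dorfmeister and Koecher \cite{DK}. Lemma \ref{liouville} is a Liouville theorem of the kind proved for Jordan algebras by Bertram \cite{Bertram}. We prove both in the form we need.

The paper has the following plan:
\begin{itemize}
\item Section 2 defines explicit solvability and lists the assumptions.
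\item Section 3 proves the structure theorem and describes the possible rewards.
\item Section 4 solves a defaultable cash flow problem over any Euclidean Jordan algebra, including the exceptional one.
\end{itemize}

\section{Framework}

Let $W$ be a one-dimensional Brownian motion, $\tau$ a default time and $H_t=\mathbf 1_{\tau\le t}$. As in \cite{BAD}, $W$ is a Brownian motion in the completed filtration $\mathbb G=(\mathcal G_t)$ of $(W,H)$, and $M_t=H_t-\int_0^t\lambda_sds$ is a martingale. The intensity vanishes after $\tau$ and takes values in $[0,\lambda_0]$, where $\lambda_0>0$.

Let $O\subset\R^n$ be open and connected, and let $\mathcal V$ be the control set. We are given $b,\sigma,\gamma:O\times\mathcal V\to\R^n$ with $x+\gamma(x,u)\in O$, and $h:O\times\mathcal V\to\R$. The state and the performance functional are
\begin{equation}\label{state}
\begin{aligned}
dX_t&=b(X_t,u_t)dt+\sigma(X_t,u_t)dW_t+\gamma(X_{t-},u_t)dM_t,\\
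J(u)&=\mathbb E\Big[\int_0^Th(X_t,u_t)dt+V_T(X_T)\Big],
\end{aligned}
\end{equation}
where the terminal reward $V_T(\cdot)$ is $\mathcal G_T$-measurable. For smooth functions $v,\zeta,v'$ on $O$, define the maximised Hamiltonian
\begin{equation}\label{bell}
\begin{aligned}
\cB_\lambda(v,\zeta,v')(x)=\sup_{u\in\mathcal V}\Big\{&h+(b-\lambda\gamma)\cdot\nabla v+\tfrac12\sigma\cdot D^2v\,\sigma+\sigma\cdot\nabla\zeta\\
&+\lambda\big[v'(x+\gamma)-v'(x)\big]\Big\}.
\end{aligned}
\end{equation}
The stochastic Hamilton--Jacobi--Bellman equation of Peng \cite{Peng}, written with default, is
\begin{equation}\label{hjb}
dV_t=-\cB_{\lambda_t}(V_t,\zeta_t,V'_t)dt+\zeta_tdW_t+(V'_t-V_{t-})dM_t .
\end{equation}
Here $V'_t$ is the value which results from a default at time $t$; the prime is not a derivative. For smooth solutions, $\nabla V_t(X_t)$ is the adjoint process along an optimal state. We refer to Qiu \cite{Qiu} for the general theory in the Brownian case.

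A \emph{family} is a set $\cM=\{v_\theta:\theta\in\Theta\}$ of functions on $O$ which is stable under the addition of constants. We require that $\Theta\subset\R^k$ is open and connected, that $v_\theta(x)$ is smooth in $(x,\theta)$, and that the $k$ functions $\partial v_\theta/\partial\theta_j$ are linearly independent for each $\theta$. Their span is denoted by $T_\theta$.

Insert $V_t=v_{\theta_t}$ in \eqref{hjb}, with $d\theta_t=a_tdt+\eta_tdW_t+(\theta'_t-\theta_{t-})dH_t$. By It\^o's formula, a suitable drift $a_t$ exists exactly when \eqref{cons} below holds. Since the terminal parameter is an arbitrary random variable, $\eta$ and $\theta'$ are free variables.

\begin{definition}\label{def}
The family $\cM$ \emph{solves} the problem \eqref{state} if
\begin{equation}\label{cons}
\cB_\lambda(v_\theta,D_\theta v_\theta\,\eta,v_{\theta'})+\lambda(v_{\theta'}-v_\theta)+\tfrac12D^2_\theta v_\theta(\eta,\eta)\in T_\theta
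\end{equation}
for all $\lambda\in[0,\lambda_0]$, all $\theta,\theta'\in\Theta$, and all $\eta$ in some fixed open ball around $0\in\R^k$. The triples $(v,\zeta,v')=(v_\theta,D_\theta v_\theta\,\eta,v_{\theta'})$ obtained in this way are called \emph{admissible}.
\end{definition}

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item[$(a)$] \emph{Smoothness:} For fixed $\lambda,\theta',x$, the first term of \eqref{cons} is smooth in $(\theta,\eta)$.
\item[$(b)$] \emph{Complete flows:} For every $\lambda$ and every admissible triple, the supremum in \eqref{bell} is attained at a feedback $\hat u(x)$ with the following property. If $\hat b,\hat\sigma,\hat\gamma$ denote the coefficients evaluated at $(x,\hat u(x))$, then
\[
\hat\sigma\quad\text{and}\quad\tilde b:=\hat b-\lambda\hat\gamma-\tfrac12(\hat\sigma\cdot\nabla)\hat\sigma
\]
are smooth vector fields whose flows on $O$ exist for all $t\in\R$.
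\item[$(c)$] \emph{Non-degenerate default:} There are $v_*\in\cM$ and a map $\kappa:O\to O$ with dense range such that, for every $x$, we have $x+\gamma(x,u_j)\to\kappa(x)$ along every maximising sequence $(u_j)$ for $\cB_0(v_*,0,v_*)(x)$.
\end{enumerate}
\end{assumption}

For $O=\R^n$, the flows in $(b)$ are complete if the closed-loop coefficients are smooth and Lipschitz. If $\gamma$ does not depend on $u$, then $(c)$ only says that $x+\gamma(x)$ has dense range.

For example, the application in \cite{BAD} has $O=\mathcal V=(0,\infty)$, $b=x(\alpha-u)$, $\sigma=\nu x$, $\gamma=\mu x$ and $h=\log(xu)$. Take $\mu>-1$ and $\cM=\{z\log x+a:z>0,\ a\in\R\}$. If $z,z_1,z'$ are the coefficients of $\log x$ in $v,\zeta,v'$, then $\hat u=1/z$ and
\[
\cB_\lambda=\log x-\log z-1+(\alpha-\lambda\mu-\tfrac12\nu^2)z+\nu z_1+\lambda z'\log(1+\mu).
\]
All our conditions hold, and \eqref{hjb} gives the formula $z_t=\mathbb E[z_T|\mathcal G_t]+T-t$ of \cite{BAD}.

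\medskip
We recall some facts from Faraut and Kor\'anyi \cite[Chapters II--V]{FK}. A \emph{Euclidean Jordan algebra} $\cJ$ is a Euclidean space with a commutative bilinear product and a unit $e$, such that each multiplication operator $L_a$ is symmetric and commutes with $L_{a^2}$. Put $Q(a)=2L_a^2-L_{a^2}$.
\begin{itemize}
\item Each element has a spectral decomposition $\sum a_ic_i$, with $a_i\in\R$ and orthogonal idempotents $c_i$ of sum $e$. The derivative of $a\mapsto a^{-1}$ is $-Q(a^{-1})$.
\item The cone of squares $\cJ_+$ is self-dual and is preserved by the maps $\exp L_a$. It equals $\{a:L_a\ge0\}$, and it is the closure of $\{(\exp L_a)e:a\in\cJ\}$.
\item $\cJ$ is a direct sum of simple algebras. These are the Hermitian matrices over $\R$, $\mathbb C$ or $\mathbb H$, the spin factors, and the algebra $H_3(\mathbb O)$ of Hermitian $3\times3$ octonion matrices.
\end{itemize}
A \emph{representation} of $\cJ$ on a Euclidean space $Y$ is a linear map $\rho$ into the symmetric operators on $Y$ with $\rho(e)=I$ and $\rho(a^2)=\rho(a)^2$. Let also $N$ be a vector space and $\omega:Y\times Y\to N$ a symmetric bilinear map. For $s\in\cJ$, we define the \emph{Riccati term} on $\cJ\oplus Y\oplus N$ by
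\begin{equation}\label{ric}
\cR_s(A+\beta+n)=Q(A)s+\rho(A)\rho(s)\beta+\omega(\rho(s)\beta,\beta).
\end{equation}
The classical case is the space of polynomials $f(x)=x\cdot Ax+\beta\cdot x+n$. There $Q(A)s=AsA$ and $\cR_s(f)=\frac14\nabla f\cdot s\nabla f$.

\section{The Structure Theorem}

Let $E$ be the linear span of the differences of members of $\cM$. It contains the constants. We call $f\in E$ \emph{uncontrolled} if the functions $\hat\sigma\cdot\nabla f$ and $\hat b\cdot\nabla f+\frac12\hat\sigma\cdot D^2f\,\hat\sigma$ are the same for all the feedbacks of Assumption \ref{ass}$(b)$ with $\lambda=0$. In other words, after default the choice of optimal feedback does not affect the coefficients in the It\^o differential of $f(X_t)$. By the components of $v\in\cM$ we mean those of $v-v_*\in E$.

\begin{theorem}\label{main}
Suppose that $\cM$ solves the problem and that Assumption \ref{ass} holds. Then $\dim E=k$, the family $\cM$ is open in $v_*+E$, and $\cB_\lambda$ maps admissible triples into $E$. There is a decomposition, constructed from $E$ alone,
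\[
E=E_{\log}\oplus\R U_1\oplus\dots\oplus\R U_l\oplus F,\qquad F=\cJ\oplus Y\oplus N,
\]
in which any summand may be absent. The $U_i$ are non-negative functions, $\cJ$ is a Euclidean Jordan algebra with data $\rho,\omega$ as in \eqref{ric}, and the members of $N$ are uncontrolled. For each $\lambda\in[0,\lambda_0]$:
\begin{enumerate}
\item[$(i)$] The $E_{\log}$-component of $\cB_\lambda$ is an affine function of the $E_{\log}$-components of $v,\zeta,v'$.
\end{enumerate}
Fix also $v'$ and the $E_{\log}$-components of $v$ and $\zeta$. Then, near each admissible point:
\begin{enumerate}
\item[$(ii)$] The $U_i$-component of $\cB_\lambda$ is a convex function of two real variables, the $U_i$-components of $v$ and $\zeta$.
\item[$(iii)$] The $F$-component of $\cB_\lambda$ is a function $G$ of the $F$-components $f$ of $v$ and $g$ of $\zeta$. It has the form
\begin{equation}\label{form}
G(f,g)=\cR_{s(f)}(g)+B(f)g+c(f),\qquad Ds(f)(A+\beta+n)=Q(s(f))A,
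\end{equation}
with $s(f)\in\cJ_+$ and $B(f)$ linear. Given $E$, the function $G$ is determined by its derivatives of order at most two at one point.
\item[$(iv)$] If $s$ vanishes at one point, in particular if $\sigma$ does not depend on $u$, then $G(f,g)$ is the sum of $\cR_{s_1}(f)$, for a constant $s_1\in\cJ_+$, and an affine function of $(f,g)$.
\end{enumerate}
\end{theorem}

Thus \eqref{hjb} is a finite-dimensional BSDE with three kinds of blocks. After default, one first solves the linear block, and the other blocks are then locally independent of each other. Before default they can interact only through $v'$. If $s(f_0)$ is invertible, \eqref{form} gives $s(f)=(s(f_0)^{-1}+A_0-A)^{-1}$ near $f_0$, where $A_0,A$ are the $\cJ$-components of $f_0,f$. This is the Jordan form of the inverse matrix in Bismut's Riccati equation.

The idea of the proof is as follows. Default makes the family flat. The closed-loop flows then preserve the cone of non-negative functions in $E$. Hence the derivatives of $\cB_\lambda$ are built from infinitesimal symmetries of a convex cone, and few maps have this property.

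\subsection{Flatness}

\begin{lemma}\label{flat}
Under the hypotheses of Theorem \ref{main}, $T_\theta=E$ for every $\theta$. The family is open in $v_*+E$, the admissible pairs $(v,\zeta)$ form a connected open subset of $\cM\times E$, and $\cB_\lambda(\cdot,\cdot,v')$ is a smooth map of this set into $E$.
\end{lemma}

\dproof
Fix $x\in O$ and $v'\in\cM$. Write
\[
m(\lambda):=\cB_\lambda(v_*,0,v')(x)=\sup_u\{a(u)+\lambda c(u)\},
\]
where $c(u)=v'(x+\gamma)-v'(x)-\gamma\cdot\nabla v_*(x)$. By Assumption \ref{ass}$(c)$, along every maximising sequence of $a$,
\[
c(u_j)\to c_*:=v'(\kappa(x))-v'(x)-(\kappa(x)-x)\cdot\nabla v_*(x).
\]
Hence $m(\lambda)\ge m(0)+\lambda c_*$. Choose $u_\lambda$ with $a(u_\lambda)+\lambda c(u_\lambda)\ge m(\lambda)-\lambda^2$. Since
\[
a+\lambda c\le(1-\lambda/\lambda_0)a+(\lambda/\lambda_0)m(\lambda_0),
\]
we get $a(u_\lambda)\to m(0)$ as $\lambda\downarrow0$, and so $c(u_\lambda)\to c_*$. Also $m(\lambda)-m(0)\le\lambda c(u_\lambda)+\lambda^2$. Thus $m$ has right derivative $c_*$ at $0$.

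Let $v_*=v_{\theta_*}$. A finite-dimensional space of functions is closed under pointwise limits. Differentiating \eqref{cons} at $\lambda=0$, with $\eta=0$, we therefore find
\[
v'\circ\kappa-v_*-(\kappa-\mathrm{id})\cdot\nabla v_*\in T_{\theta_*}\qquad\text{for all }v'\in\cM .
\]
Taking differences, $f\mapsto f\circ\kappa$ maps $E$ into $T_{\theta_*}$. This map is injective because $\kappa$ has dense range, so $\dim E\le k$. Then $E$ contains all $\theta$-derivatives of $v_\theta$, and $T_\theta=E$. The remaining statements follow from the inverse function theorem, \eqref{cons} and Assumption \ref{ass}$(a)$.
\fproof

\subsection{Maps Built from the Symmetries of a Cone}

In this subsection $F$ is any finite-dimensional real vector space, and $K\subset F$ is a closed convex cone which has interior points and contains no line. Let $\fg$ be a Lie algebra of linear maps of $F$ such that $\exp(tB)K=K$ for all $B\in\fg$ and $t\in\R$. Let $\fg^1$ be the space of symmetric bilinear maps $q:F\times F\to F$ with $q(a,\cdot)\in\fg$ for all $a$.

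\begin{lemma}\label{cone}
There is a decomposition $F=\cJ\oplus Y\oplus N$ as in \eqref{ric} such that $\fg^1=\{q_s:s\in\cJ\}$, where $q_s(f,f)=\cR_s(f)$. Moreover:
\begin{enumerate}
\item[$(a)$] If $q\in\fg^1$ and $q(y,y)=0$ for an interior point $y$ of $K$, then $q=0$.
\item[$(b)$] $N$ is invariant under $\fg$.
\item[$(c)$] If $\cR_s$ takes values in $K$, then $s\in\cJ_+$.
\item[$(d)$] If $a\in F$ has $\cJ$-component $A$, then for all $g\in F$,
\[
2q_s(g,q_s(g,a))=q_{Q(s)A}(g,g)+q_s(q_s(g,g),a).
\]
\end{enumerate}
\end{lemma}

\dproof
\emph{Step 1: A product on $F$.} Let $K^*$ be the dual cone, and put $\psi(y)=\log\int_{K^*}\exp(-\xi(y))d\xi$ on the interior of $K$. This function is smooth, $-D\psi(y)$ is positive on $K\setminus\{0\}$, and $D^2\psi(y)$ is a positive definite covariance matrix. For $B\in\fg$ or $B=I$, a change of variables gives $\psi(\exp(tB)y)=\psi(y)-t\operatorname{tr}B$. Hence
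\begin{equation}\label{inv}
D\psi(y)By=-\operatorname{tr}B .
\end{equation}
Fix an interior point $y$. Define an inner product and a commutative product by
\[
\la a,b\ra=D^2\psi(y)(a,b),\qquad\la ab,c\ra=-\tfrac12D^3\psi(y)(a,b,c).
\]
All multiplication operators $L_a$ are symmetric. Differentiating \eqref{inv} once, with $B=I$, gives $\la y,\cdot\ra=-D\psi(y)$. Differentiating it once and twice for general $B$ then gives
\begin{equation}\label{kill}
\la By,a\ra=\la y,Ba\ra,\qquad\la Ba,b\ra+\la a,Bb\ra=2\la(By)a,b\ra .
\end{equation}
With $B=I$ we see that $ya=a$. If $By=0$, then $B$ is skew, and a third differentiation shows that $B(ab)=(Ba)b+a(Bb)$.

\emph{Step 2: A formula for $q$.} Let $q\in\fg^1$ and $s=q(y,y)$. The first identity in \eqref{kill}, with $B=q(b,\cdot)$, reads
\begin{equation}\label{pos}
\la q(y,b),a\ra=\la y,q(a,b)\ra .
\end{equation}
So $q(y,\cdot)$ is symmetric, and the second identity in \eqref{kill} gives $q(y,\cdot)=L_s$. The same identity with $B=q(a,\cdot)$ gives
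\[
\la q(a,b),c\ra+\la b,q(a,c)\ra=2\la(sa)b,c\ra .
\]
Add the relation with $a,b$ exchanged, and subtract the one with $a,c$ exchanged. This yields
\begin{equation}\label{qs}
q(a,b)=q_s(a,b):=(sa)b+a(sb)-s(ab).
\end{equation}
Since $y$ was arbitrary, $(a)$ follows. Define $\cJ=\{q(y,y):q\in\fg^1\}$. Then $\fg^1=\{q_s:s\in\cJ\}$, and $L_s\in\fg$ for $s\in\cJ$.

\emph{Step 3: $\cJ$ is a Euclidean Jordan algebra.} For $B\in\fg$ and $q\in\fg^1$, put
\[
(B.q)(a,b)=Bq(a,b)-q(Ba,b)-q(a,Bb).
\]
Since $(B.q)(a,\cdot)=[B,q(a,\cdot)]-q(Ba,\cdot)$, we have $B.q\in\fg^1$. Evaluating at $(y,y)$, we get
\begin{equation}\label{act}
Bs-2s(By)\in\cJ,\qquad B.q_s=q_{Bs-2s(By)}\qquad(s\in\cJ).
\end{equation}
For $B=L_t$ with $t\in\cJ$, this shows that $st\in\cJ$ and $L_t.q_s=-q_{st}$.

Let $s,c,d\in\cJ$ and $\Delta=[L_c,L_d]\in\fg$. As $\Delta y=0$, the map $\Delta$ is a skew derivation. Hence $\la\Delta s,s^2\ra=-2\la s,s(\Delta s)\ra=-2\la s^2,\Delta s\ra$, and this number is zero. Therefore
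\[
\la[L_s,L_{s^2}]c,d\ra=\la s^2c,sd\ra-\la sc,s^2d\ra=\la\Delta s,s^2\ra=0,
\]
which is the Jordan identity on $\cJ$. The orthogonal projection $e$ of $y$ on $\cJ$ is a unit of $\cJ$, because $\la es,t\ra=\la y,st\ra=\la s,t\ra$ for $s,t\in\cJ$. Statement $(c)$ follows from \eqref{pos}, which gives $\la sa,a\ra=\la y,q_s(a,a)\ra\ge0$.

\emph{Step 4: The representation.} Take $B=q_t(a,\cdot)$ in \eqref{act}, with $t\in\cJ$ and $a\in F$. By \eqref{qs},
\begin{equation}\label{rep}
Bs-2s(By)=(st)a-s(ta)-t(sa)\in\cJ .
\end{equation}
The symmetric operators $L_s$, $s\in\cJ$, preserve $\cJ^\perp$. So \eqref{rep} vanishes for $a\in\cJ^\perp$, and $\rho(s):=2L_s|_{\cJ^\perp}$ satisfies
\[
2\rho(st)=\rho(s)\rho(t)+\rho(t)\rho(s).
\]
In particular $\rho(e)$ is an orthogonal projection. Let $Y$ be its range and $N$ its kernel. For $n\in N$ we get $2\rho(s)n=\rho(e)\rho(s)n$, so $\rho(s)n=0$. Thus $\rho$ restricts to a representation on $Y$.

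For $t=s$ and any $a$, the element \eqref{rep} equals $-Q(s)A$. Evaluating $B.q_s=-q_{Q(s)A}$ at $(g,g)$ gives $(d)$.

\emph{Step 5: The components of $q_s$.} The operator $L_e$ equals $1,\frac12,0$ on $\cJ,Y,N$. Let $a,b$ be eigenvectors with eigenvalues $i,j$. The relation $L_e.q_s=-q_s$ gives $L_eq_s(a,b)=(i+j-1)q_s(a,b)$. Hence $q_s(N,Y\oplus N)=0$ and $q_s(Y,Y)\subset N$. For $A\in\cJ$, $\beta\in Y$ and $n\in N$, formula \eqref{qs} gives
\[
q_s(A,A)=Q(A)s,\qquad q_s(A,\beta)=\tfrac12\rho(A)\rho(s)\beta,\qquad q_s(A,n)=0 .
\]
Let $\omega$ be the restriction of $q_e$ to $Y\times Y$. From $L_s.q_e=-q_s$ we get $q_s(\beta,\beta)=\omega(\rho(s)\beta,\beta)$. This proves that $q_s(f,f)=\cR_s(f)$.

Finally, $N$ is the set of $a$ with $q(a,\cdot)=0$ for all $q\in\fg^1$, since $q_e(a,y)=L_ea$. This set is invariant under $B\in\fg$ because $B.q\in\fg^1$. This is $(b)$.
\fproof

We say that $K$ has a \emph{half-line factor} if $K=\R_+c\oplus K'$, where $K'$ is a cone whose span does not contain $c$.

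\begin{lemma}\label{liouville}
Suppose that $K$ has no half-line factor. Let $S:F^3\to F$ be trilinear and symmetric in its first two arguments. If $S$ belongs to $\fg$ as a function of each argument separately, then $S=0$.
\end{lemma}

\dproof
First let $S$ be fully symmetric, and put $r=S(y,y,y)$. By \eqref{qs}, $S(y,\cdot,\cdot)=q_r$, so $S(c,y,y)=rc$. Hence $rF\subset\cJ$ and $S(c,\cdot,\cdot)=q_{rc}$ for all $c\in F$.

The number $\la rc,ad\ra=\la S(c,a,y),d\ra$ is symmetric in $(a,c)$ and in $(a,d)$, hence in all three letters. Thus $\la r(ac),d\ra=\la rd,ac\ra=\la a(rc),d\ra$, which says that $L_r$ commutes with every $L_a$. It follows that $rF$ is an ideal, and that
\[
S(c,a,b)=r\big[(ca)b+a(cb)-c(ab)\big].
\]
Symmetry in $(a,c)$ gives $L_r[L_a,L_c]=0$. The symmetric operator $L_r$ is injective on its range, so the operators $L_a$ commute on $rF$.

Suppose that $r\neq0$. Then these symmetric operators have a common eigenvector $c\in rF$, that is, $ac\in\R c$ for all $a\in F$. So $L_c$ is symmetric of rank one, and $L_c\in\fg$ because $c\in\cJ$. Hence $\fg$ contains a projection $\pi$ of rank one. Let $t\to-\infty$ in $\exp(t\pi)K=K$, and $t\to+\infty$ in $\exp(t(\pi-I))K=K$. We get $(I-\pi)K\subset K$ and $\pi K\subset K$. Then $\pi K$ is a half-line factor, a contradiction. So $r=0$ and $S=0$.

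In the general case the symmetrisation of $S$ vanishes by the above, so $S(a,a,a)=0$ for all $a$. If $a$ is an interior point of $K$, Lemma \ref{cone}$(a)$ gives $S(\cdot,\cdot,a)=0$. These points span $F$.
\fproof

\begin{lemma}\label{pde}
Suppose that $K$ has no half-line factor. Let $G(f,g)$ be a smooth $F$-valued function on a product of two convex open subsets of $F$, with
\begin{equation}\label{star}
D_gG\in\fg,\qquad D_fG-\tfrac12(D_gG)^2\in\fg .
\end{equation}
Then \eqref{form} holds with $s(f)\in\cJ$ and $B(f)\in\fg$. Two solutions of \eqref{star} which have the same derivatives of order at most two at one point coincide.
\end{lemma}

\dproof
We have $D_g^2G\in\fg^1$, and $D^3_gG=0$ by Lemma \ref{liouville}. So $G=q_{s(f)}(g,g)+B(f)g+c(f)$ and $D_gG=2q_s(g,\cdot)+B$, with $B\in\fg$. The second expression in \eqref{star} is now a $\fg$-valued polynomial in $g$. Its quadratic and linear parts show that, for all $g\in F$, the following maps belong to $\fg$:
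\begin{align}
a&\mapsto q_{Ds\,a}(g,g)-2q_s(g,q_s(g,a)),\label{two}\\
a&\mapsto(DB\,a)g-q_s(g,Ba)-Bq_s(g,a).\label{one}
\end{align}
By \eqref{two} and Lemma \ref{cone}$(d)$, the map $(g,g',a)\mapsto q_{Ds\,a-Q(s)A}(g,g')$ satisfies the hypotheses of Lemma \ref{liouville}. Hence $Ds\,a=Q(s)A$.

Consider two solutions which agree to second order at $(f_0,g_0)$. They have the same $s$, by uniqueness for the last equation along segments. Their difference is therefore $\bar B(f)g+\bar c(f)$, where $\bar B$ and $D\bar B$ vanish at $f_0$. Condition \eqref{one} is linear in $B$, so it holds for $\bar B$.

The map $S(a,b,g)=D^2\bar B(a,b)g$ is symmetric in $(a,b)$ and belongs to $\fg$ as a function of $g$. By Lemma \ref{liouville}, a trilinear map with these two properties is determined linearly by the classes of the maps $S(\cdot,b,g)$ modulo $\fg$. Differentiating \eqref{one} in the direction $b$ expresses these classes linearly in terms of $\bar B$ and $D\bar B$. So $|D^2\bar B|\le C(|\bar B|+|D\bar B|)$ on compact sets, and Gronwall's lemma gives $\bar B=0$. Then $D\bar c\in\fg$, so $D^3\bar c=0$ by Lemma \ref{liouville}, and $\bar c=0$.
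\fproof

\subsection{Proof of the Structure Theorem}

The first assertions of Theorem \ref{main} are contained in Lemma \ref{flat}.

\emph{Step 1: The decomposition.} Let $E_+$ be the set of non-negative functions in $E$. It is a closed convex cone containing no line. Let $E_0$ be its span, and let $E_{\log}$ be a complement of $E_0$ in $E$. Splitting off half-line factors for as long as possible, we write
\[
E_+=\R_+U_1\oplus\dots\oplus\R_+U_l\oplus K,
\]
where $K$ has no half-line factor. Let $F$ be the span of $K$.

Let $\fa$ be the set of linear maps $B$ of $E$ which are given by a smooth vector field on $O$ and satisfy $\exp(tB)E_+=E_+$ for all $t$. It is an intersection of two Lie algebras, hence a Lie algebra. For $B\in\fa$, the maps $\exp(tB)$ permute the extreme rays of $E_+$ and depend continuously on $t$. Each $\R_+U_i$ is isolated among these rays, so it is fixed. The other extreme rays generate $K$. Hence $B$ preserves each $\R U_i$ and $F$. We apply Lemma \ref{cone} to $\fg=\fa|_F$ and obtain $F=\cJ\oplus Y\oplus N$.

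\emph{Step 2: The first derivatives.} Fix $\lambda$ and $v'$, and write $\cB=\cB_\lambda(\cdot,\cdot,v')$. For each $x$, the function $\cB(\cdot,\cdot)(x)$ is a differentiable supremum of affine functions, and the supremum is attained at $\hat u(x)$. Therefore, as operators on $E$,
\begin{equation}\label{env}
D_\zeta\cB=B_1,\qquad D_v\cB=B_0+\tfrac12B_1^2,\qquad\text{where }B_1=\hat\sigma\cdot\nabla,\quad B_0=\tilde b\cdot\nabla .
\end{equation}
In particular $B_1$, and then $B_0$, map $E$ into $E$. If $\phi_t$ is the flow of the vector field of $B_j$, then $\exp(tB_j)f=f\circ\phi_t$ for $f\in E$. The flow exists for all real $t$, so $B_0,B_1\in\fa$.

\emph{Step 3: Statements $(i)$--$(iv)$.} The function $\cB_\lambda(v,\zeta,v')(x)$ is convex in $(v,\zeta,v')$. The difference of the two sides of the convexity inequality thus belongs to $E_+$. So $\cB_\lambda$ is locally affine modulo $E_0$, and hence affine modulo $E_0$ by connectedness. Its derivatives in $v$ and $\zeta$ preserve $E_0$ by \eqref{env}. Also, $\cB_\lambda+\lambda v'$ is increasing in $v'$, so adding a small element of $E_+$ to $v'$ changes $\cB_\lambda$ by an element of $E_0$. This proves $(i)$.

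Now fix the $E_{\log}$-components and work in a product of convex neighbourhoods. The operators \eqref{env} preserve each $\R U_i$ and $F$. So each of the corresponding components of $\cB$ depends only on the same component of $(v,\zeta)$. The $U_i$-component of a member of $E_+$ is non-negative, which gives the convexity in $(ii)$. In the same way $G$ is convex for the order defined by $K$.

By \eqref{env}, $G$ satisfies \eqref{star}. Lemma \ref{pde} and Lemma \ref{cone}$(c)$ give $(iii)$.

If $s$ vanishes at one point, it vanishes identically by \eqref{form}. This is the case if $\sigma$ does not depend on $u$, since $B_1$ is then constant. The Hessian of the convex function $G(\cdot,\cdot)(x)$ then has a zero $gg$-block, so its mixed block is zero too. Thus $B$ is constant. The map $f\mapsto c(f)-\frac12B^2f$ has its derivative in $\fg$. By Lemmas \ref{liouville} and \ref{cone}, it is an affine map plus $\cR_{s_1}$, with $s_1\in\cJ_+$. This proves $(iv)$.

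\emph{Step 4: The second derivatives.} Let $\delta$ denote differentiation in a direction $d\in E\times E$. By \eqref{env}, for $f,w\in E$,
\begin{equation}\label{hess}
D^2\cB\big[d,(f,w-B_1f)\big]=\big(\delta B_0+\tfrac12[B_1,\delta B_1]\big)f+(\delta B_1)w .
\end{equation}
Both operators on the right belong to $\fa$. Define
\[
\Gamma_0(f,f')=D^2\cB\big[(f,-B_1f),(f',-B_1f')\big],\qquad\Gamma_1(f,f')=D^2\cB\big[(0,f),(0,f')\big].
\]
These maps are symmetric and $\Gamma_j(f,\cdot)\in\fa$. Their restrictions to $F$ belong to $\fg^1$, and so they vanish on $N$.

Let $n\in N$. Then $B_1n\in N$ by Lemma \ref{cone}$(b)$. For each $x$, the kernel of the positive semi-definite form $D^2\cB[\cdot,\cdot](x)$ therefore contains $(0,n)$, $(0,B_1n)$ and $(n,-B_1n)$, and hence $(n,0)$. So $D_\zeta\cB\,n$ and $D_v\cB\,n$ do not depend on $(v,\zeta)$. For $\lambda=0$ this says that $n$ is uncontrolled.
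\fproof

\begin{remark}\rm
The theorem fails without default, that is, for $\lambda_0=0$. Take $O=\mathcal V=\R$, $\sigma=u$ and $b=\gamma=h=0$. Let $v_\theta(x)=U(x-\theta_1)+\theta_2$, where $U$ is any smooth function with $U_{xx}<0$. The left side of \eqref{cons} is $\sup_u\frac12(u-\eta_1)^2U_{xx}=0$, and Assumption \ref{ass} holds. For a general $U$ this family is not flat.

Completeness for negative times cannot be dropped either. On $O=\mathcal V=(0,\infty)^2$, take $\sigma=\gamma=0$, $b=(u_2x_2-u_1x_1)(1,-1)$ and $h=\sum_ix_i(u_i-u_i\log u_i)$. The functions $a_0+a_1x_1+a_2x_2$ solve this problem, with $\cB_\lambda=x_1\exp(a_2-a_1)+x_2\exp(a_1-a_2)$. Here $(ii)$ fails.
\end{remark}

\subsection{The Possible Rewards}

We now express the result in terms of functions of the state.

\begin{corollary}\label{rewards}
Under the hypotheses of Theorem \ref{main}, suppose that only the constants are uncontrolled. Then there are smooth maps $\ell:O\to\R^j$, $\Sigma:O\to\cJ_+$ and $m:O\to Y$, with $j=\dim E_{\log}$, such that $E$ consists of the functions
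\begin{equation}\label{normal}
z\cdot\ell+\sum_{i=1}^la_iU_i+\la A,\Sigma\ra+\la\rho(A)m,m\ra+\la\beta,m\ra+c,
\end{equation}
where $z\in\R^j$, $a_i,c\in\R$, $A\in\cJ$ and $\beta\in Y$.

Conversely, let $j,l,\cJ,Y,\rho$ be arbitrary, and let $(\ell,U,\Sigma,m)$ be the coordinates of $\R^j\times(0,\infty)^l\times\operatorname{int}\cJ_+\times Y$. Then the family \eqref{normal} solves a problem on this set which satisfies Assumption \ref{ass}, and for which only the constants are uncontrolled.
\end{corollary}

In the matrix case, $m$ and $\Sigma$ play the roles of a mean and a covariance.

\medskip
\dproof
We use the notation of the proof of Lemma \ref{cone}. The space $N$ consists of constants, and \eqref{pos} gives $\la y,\omega(\beta,\beta')\ra=\frac12\la\beta,\beta'\ra$. If $Y\ne0$, then $1\in K$ and $\la y,1\ra>0$. After rescaling the inner product of $Y$, we may thus assume that $\omega(\beta,\beta')$ is the constant $\frac14\la\beta,\beta'\ra$.

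The members of $\cJ$ and $Y$ are functions on $O$. Let $\ell$ be a basis of $E_{\log}$, and define $m$ and $\Sigma$ by
\[
\la\beta,m(x)\ra=\beta(x),\qquad\la A,\Sigma(x)\ra=A(x)-\la\rho(A)m(x),m(x)\ra .
\]
It remains to show that $\Sigma(x)\in\cJ_+$. We have $e=\lim_{t\to\infty}\exp(t(L_e-I))y\in K$. Applying $\exp L_a$, $a\in\cJ$, we get $\cJ_+\subset K$. For $A\in\cJ_+$ and $B=q_e(\beta,\cdot)\in\fg$, it follows that
\[
\exp(4B)A=A+2\rho(A)\beta+\la\rho(A)\beta,\beta\ra\in K .
\]
Evaluate this function at $x$, with $\beta=-m(x)$. We get $\la A,\Sigma(x)\ra\ge0$, and self-duality gives $\Sigma(x)\in\cJ_+$.

For the converse, take $\sigma=\gamma=0$, controls $(u_0,(u_i),u,\bar u)\in\R^j\times\R^l\times\cJ\times Y$, and
\[
b=\big(u_0,(u_iU_i),2u\Sigma,\bar u\big),\qquad h=-|u_0|^2-\sum_iu_i^2U_i-\la u^2,\Sigma\ra-|\bar u|^2 .
\]
For $v$ as in \eqref{normal}, the maximiser is $(z/2,(a_i/2),A,\rho(A)m+\beta/2)$. The closed-loop flow is complete, and
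\[
\cB_\lambda=\tfrac14|z|^2+\tfrac14\sum_ia_i^2U_i+\la A^2,\Sigma\ra+|\rho(A)m+\tfrac12\beta|^2
\]
is again of the form \eqref{normal}. This quadratic map vanishes only at constant $v$, so only the constants are uncontrolled.
\fproof

For a scalar state, which is the setting of \cite{BAD}, the list is very short.

\begin{corollary}\label{scalar}
Under the hypotheses of Theorem \ref{main}, let $n=1$. Suppose that $\cB_0$ is not affine in $(v,\zeta)$, and that there is no point of $O$ at which all the fields $\hat\sigma,\tilde b$ vanish. Then one of the following holds:
\begin{enumerate}
\item[$(i)$] $E=\operatorname{span}\{1,U\}$ and $F=0$, so the problem is of logarithmic or power type.
\item[$(ii)$] $E=\operatorname{span}\{1,y,y^2\}$ for a diffeomorphism $y:O\to\R$. For all $\lambda,v'$ and near each admissible $(v_0,\zeta_0)$, the generator is that of a linear-quadratic problem:
\begin{align*}
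\cB_\lambda(v_0+f,\zeta_0+g,v')={}&\cB_\lambda(v_0,\zeta_0,v')+\sup_{u\in\R^2}\Big\{-\tfrac12|u|^2+(b_0+b_1\cdot u)f_y\\
&+\tfrac12(\sigma_0+\sigma_1\cdot u)^2f_{yy}+(\sigma_0+\sigma_1\cdot u)g_y\Big\},
\end{align*}
where $b_0,\sigma_0$ are affine functions of $y$ and $b_1,\sigma_1\in\R^2$.
\end{enumerate}
\end{corollary}

\dproof
Near each point of $O$, a non-vanishing vector field preserves $E$. In its flow coordinate, the members of $E$ solve a linear differential equation with constant coefficients, and so they are analytic. Hence a polynomial in members of $E$ which vanishes to infinite order at one point vanishes on $O$.

Since $\cB_0$ is convex and not affine, $\Gamma=\Gamma_0+\Gamma_1$ is non-zero at some admissible point. Choose $w\in E$ and $x_0$ with $\Gamma(w,w)(x_0)>0$. The map $\Gamma$ is symmetric and is a vector field in each argument. So on an interval $I$ around $x_0$ there is a coordinate $y$ with $\Gamma(f,g)=f_yg_y$.

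If $f\in E$ vanishes to order $r\ge3$ at a point of $I$, then $\Gamma(f,f)\in E$ vanishes there to order $2r-2>r$. Iteration contradicts $\dim E<\infty$. So a member of $E$ is determined by its derivatives of order at most two at any point of $I$, and $\dim E\le3$. If $\dim E=2$, then $E_+$ is a sum of half-lines, and $(i)$ holds.

Let $\dim E=3$. For $y_0\in y(I)$, some $g\in E$ agrees with $(y-y_0)^2$ to second order at $y_0$. Then $\Gamma(g,g)-4g$ vanishes there together with two derivatives, so $g_y^2=4g$ on $I$. As $g_y\ne0$ on a dense set, $g_{yy}=2$ and $g=(y-y_0)^2$ on $I$. Thus $E=\operatorname{span}\{1,y,y^2\}$ on $I$. Extend $y$ to $O$ as a member of $E$. By the first paragraph, $y^2\in E$ and $\Gamma(y,y)=1$ on $O$, so $y$ is a coordinate on $O$. Since $\partial_y=\Gamma(y,\cdot)\in\fa$, the cone $E_+$ is invariant under translations, which forces $y(O)=\R$.

Now $E_+$ is a circular cone, so $F=E$, and $\fa$ consists of the affine vector fields. Fix $\lambda,v',v_0,\zeta_0$. By \eqref{env},
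\[
D_\zeta\cB=\sigma_0\partial_y,\qquad D_v\cB=b_0\partial_y+\tfrac12\sigma_0^2\partial_y^2,
\]
with $b_0,\sigma_0$ affine. A bilinear map on $E$ which is an affine vector field in each argument has the form $af_yg_y$, where $a$ and $ay$ are affine, so $a$ is constant. By \eqref{hess}, the second derivative of $\cB$ in the direction $(f,w-B_1f)$ is therefore a constant positive semi-definite quadratic form in $(f_y,w_y)$.

For the right side of the formula in $(ii)$, the same second derivative is
\[
\big|(b_1-\sigma_1\partial_y\sigma_0)f_y+\sigma_1w_y\big|^2 .
\]
We can choose $b_1,\sigma_1\in\R^2$ so that the two forms agree. For small $f$ the right side has a maximiser which is affine in $y$, so it satisfies \eqref{star}. The two sides agree to second order, and Lemma \ref{pde} shows that they coincide.
\fproof

\section{Application: A Cash Flow with Values in a Jordan Algebra}

In this section, we solve a Riccati block on an arbitrary horizon and with random coefficients. Let $\cJ$ be a Euclidean Jordan algebra with its trace inner product. Consider the defaultable cash flow
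\begin{equation}\label{cash}
dX_t=2(\alpha_t+u_t)X_t\,dt+X_{t-}\big[\nu_tdW_t+\mu_tdM_t\big];\qquad X_0\in\operatorname{int}\cJ_+ .
\end{equation}
The process $\alpha$ and the control $u$ are $\cJ$-valued, while $\nu$ and $\mu>-1$ are real. All four are bounded and predictable. The solution is $\Phi_tX_0$ times a positive Dol\'eans-Dade exponential, where $\dot\Phi=2L_{\alpha+u}\Phi$ and $\Phi_0=I$. It therefore stays in $\operatorname{int}\cJ_+$. We maximise
\[
J(u)=-\mathbb E\Big[\int_0^T\la R_t+u_t^2,X_t\ra dt+\la\xi,X_T\ra\Big],
\]
where the predictable process $R$ and the $\mathcal G_T$-measurable variable $\xi$ are bounded and $\cJ_+$-valued. The ansatz $V_t(x)=-\la A_t,x\ra$ leads to the BSDE
\begin{equation}\label{bsde}
dA_t=-\big[R_t+2\alpha_tA_t-A_t^2+\nu_tZ_t+\lambda_t\mu_t\Psi_t\big]dt+Z_tdW_t+\Psi_tdM_t;\quad A_T=\xi .
\end{equation}

\begin{theorem}
The BSDE \eqref{bsde} has a square integrable solution with $A$ bounded and $\cJ_+$-valued. The unique optimal control is $\hat u_t=-A_{t-}$, and $J(\hat u)=-\la A_0,X_0\ra$.

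If $\cJ=H_3(\mathbb O)$, the Riccati term has no matrix representation: there is no injective linear map $\iota$ from $\cJ$ into a space of real square matrices such that $\iota(A^2)=\iota(A)\,S\,\iota(A)$ for a fixed matrix $S$ and all $A$.
\end{theorem}

\dproof
For a real function $\varphi$ and $a=\sum a_ic_i$, put $\varphi(a)=\sum\varphi(a_i)c_i$. If $b=\sum b_jd_j$, then
\[
|\varphi(a)-\varphi(b)|^2=\sum_{i,j}\big(\varphi(a_i)-\varphi(b_j)\big)^2\la c_i,d_j\ra,\qquad\la c_i,d_j\ra\ge0 .
\]
So a Lipschitz function on $\R$ gives a Lipschitz map of $\cJ$. Let $\chi(r)=\min(r^+,C)$, and replace $A_t^2$ in \eqref{bsde} by $A_t\chi(A_t)$. The generator is then Lipschitz. Every $\mathbb G$-martingale is a stochastic integral with respect to $(W,M)$ (see \cite[Theorem 2.1]{BAD}), and the intensity is bounded. Hence the usual contraction argument, see Dumitrescu et al.\ \cite{DGQS}, gives a square integrable solution.

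For any control, It\^o's product rule shows that
\begin{equation}\label{ito}
\la A_t,X_t\ra+\int_0^t\la R_r-A_r\chi(A_r)-2A_ru_r,X_r\ra dr
\end{equation}
is a local martingale. It is a martingale, because $\sup_t|X_t|$ has moments of all orders.

Start \eqref{cash} at time $t$ from $x\in\operatorname{int}\cJ_+$. With $u_r=-\frac12\chi(A_{r-})$ we get
\[
\la A_t,x\ra=\mathbb E\Big[\la\xi,X_T\ra+\int_t^T\la R_r,X_r\ra dr\,\Big|\,\mathcal G_t\Big]\ge0 .
\]
With $u=0$ the equality becomes ``$\le$'', since $A\chi(A)\in\cJ_+$. This gives $\la A_t,x\ra\le C_0|x|$, with $C_0$ independent of $C$. Letting $x$ run through a countable dense set, we find $A_t\in\cJ_+$ and $|A_t|\le C_0$. For $C=C_0$ we thus have $\chi(A_t)=A_t$, and \eqref{bsde} holds.

Taking expectations in \eqref{ito} now gives
\[
J(u)=-\la A_0,X_0\ra-\mathbb E\Big[\int_0^T\la(u_t+A_t)^2,X_t\ra dt\Big].
\]
Since $X_t\in\operatorname{int}\cJ_+$, the last term vanishes if and only if $u=\hat u$ almost everywhere.

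Finally, a map $\iota$ as in the statement would embed $\cJ$, as a Jordan algebra, in the associative algebra of matrices with the product $(K_1,K_2)\mapsto K_1SK_2$. By the theorem of Albert \cite{Albert}, $H_3(\mathbb O)$ has no embedding in an associative algebra.
\fproof

\end{document}
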